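# How Many Kernels Does It Take to Permute a Sequence? A Cube-Root Law for Gated Diagonal Linear RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal Linear RNNs (DLR) and related state space models move information between positions only through long convolutions. Their failure on tasks such as reversing a sequence has been attributed to a need for *many* kernels, one for each distance that a token travels. We determine how many kernels are really needed when position-wise gating is allowed. For almost every permutation of $L$ tokens, a model of fixed depth $D$ needs $L^{1/(3D)+o(1)}$ kernels per layer, the cube root of what counting distances predicts. The lower bound allows any state size, any real weights and any smooth position-wise maps. The construction uses only the weights 0 and 1, and with four more layers it handles every permutation. With $H$ kernels per layer, we show that the best R² of a linear gated model on a random permutation is $\Theta_D\big(\min\{1,(H^{3D}/L)^{1/(2D+1)}\}\big)$ in expectation. Reversal itself needs only $L^{o(1)}$ kernels in one layer, and it is the main tool in our construction.

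## 1 Introduction

Long convolutions are a standard alternative to attention, and are often combined with multiplicative gates [MGCN23, PMN+23]. Gupta, Mehta and Berant [GMB22] reduced state space models to Diagonal Linear RNNs (DLR) and probed them with synthetic tasks. On inputs of length 4096, one layer reached an R² of 1 on Shift and .01 on Reverse, while six layers reached .99 on Reverse. They hypothesized that a layer does well when a task can be described by few kernels, and noted that Reverse moves every token by a different distance.

This suggests a count. If every kernel is a shift, then $D$ layers with $H$ kernels each can produce at most $(H+1)^D$ different displacements. Reversal or a random permutation would then need $H\gtrsim L^{1/D}$. This is also the number of wires per token, up to logarithmic factors, in optimal switching networks of depth $D$ [PY82]. A long kernel, however, performs many shifts at once, at the price of applying all of them to every token in its channel. How many kernels does a permutation need when this freedom is used in full?

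Existing theory does not settle this. Lower bounds for copying, recall and composition limit the size of the recurrent state [JBKM24, AEZ+24, ZLWS26]. They give nothing once the state can hold the whole input, as in the experiments above. For gated convolutions, [AEZ+24] also rule out solving recall at constant depth with a polynomial architecture. On the positive side, gated convolutions simulate arithmetic circuits with polylogarithmic overhead [AET+23], every permutation is a product of $O(\log L)$ butterfly factors [DSG+20], and every complex matrix is a product of $O(L)$ diagonal and circulant factors [HP15]. None of these results determines the number of kernels at a given depth.

We show that the answer is $L^{1/(3D)+o(1)}$, so that one layer of long kernels is worth three layers of shifts. Informally, a token is steered three times in each layer: by the gate at its source, by the kernel entry at its displacement, and by the gate at its destination. Each of these selects among $H$ channels. We prove that all three selections can be used at once, and that cancellations between real weights cannot improve the exponent.

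Our proofs draw on several earlier ideas. The lower bound counts monomials in products of matrix entries, as in work on linear circuits and zero patterns [SS96, RBG01, KV19], and combines this with a projection argument like that of [Nay99]. Progression-free sets [Beh46] are used to remove unwanted interactions in multiparty communication [CFL83] and matrix multiplication [CW90]. Quadratic weights serve the same purpose in [Str87].

To summarize, we make three contributions. First, we find the exponent of the number of kernels needed for a typical permutation at every fixed depth, and show that the worst case costs at most four more layers. Second, we determine the best R² below this threshold up to a factor depending only on the depth. Last, we show that the difficulty of Reverse for one layer is a matter of missing gates. All proofs are in §A.

## 2 Method

Throughout, $[L]=\{0,\dots,L-1\}$, logarithms are in base 2, $L\ge4$ and $1\le D\le\log L$. Constants in $O(\cdot)$ are absolute.

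### 2.1 Convnets

A kernel is a function $K:\{1-L,\dots,L-1\}\to\mathbb R$. It acts on $\mathbb R^L$ through the Toeplitz matrix $T_K=(K(i-j))_{i,j\in[L]}$. A bidirectional DLR of state size $L$ can express any such kernel, by taking roots of unity as eigenvalues [GMB22, §2.3]. We therefore allow arbitrary kernels and only count them.

A *$(D,H)$-convnet* $f:\mathbb R^L\to\mathbb R^L$ sets $z^0_j=u_j$ and computes

$$
z^l_{i,h}=\sum_{j\in[L]}K^l_h(i-j)\,\phi^l_{j,h}(z^0_j,\dots,z^{l-1}_j),\qquad f(u)_i=\phi^{D+1}_i(z^0_i,\dots,z^D_i), \tag{1}
$$

for $1\le l\le D$ and $1\le h\le H$. The maps $\phi$ are arbitrary $C^1$ functions and may differ between positions. This covers DLR stacks with GELU, residual connections, positional features, smooth normalization, gates and feed-forward layers of any size.

**Linear and binary convnets.** A convnet is *linear* if every $\phi$ is linear, in which case we identify it with its matrix. It is *binary* if, in addition, all coefficients and kernel entries are 0 or 1. Our constructions are sums and products of *gated convolutions*

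$$\mathrm{diag}(a)\,T_K\,\mathrm{diag}(b),\qquad a,b\in\mathbb R^L .$$

Summing convnets of equal depth adds their widths, and composing convnets adds their depths.

### 2.2 Tasks and metric

For a permutation $\pi$ of $[L]$, the target is $P_\pi u=(u_{\pi(i)})_{i\in[L]}$. Reverse is the case $\pi(i)=L-1-i$. We take $u\sim\mathcal N(0,I)$ and define

$$R^2(f)=1-\tfrac1L\,\mathbb E\|f(u)-P_\pi u\|^2 .$$

Let $R^*(\pi)$ be the supremum of $R^2(f)$ over linear $(D,H)$-convnets. The model may depend on $\pi$ in any way, so these tasks are context-independent.

**Sensitivity.** A statement about approximation by nonlinear convnets needs some regularity. Otherwise a model could round the inputs, pack their digits into one real number, and broadcast it with a single kernel. We use

$$\mathrm{sens}(f)=\mathbb E\|\nabla f(u)\|_F^2\,\big/\,\mathbb E\|f(u)\|^2,$$

defined when $f\ne0$ and both expectations are finite. It equals 1 for linear maps, whatever the size of their weights. By the Hermite expansion, it is at most $k$ for polynomial maps of degree $k$. Our results on exact computation need no such quantity.

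## 3 Results

**High-level overview.** Table 1 compares our bounds with the count of shifts.

*Table 1: Kernels per layer for exact computation, with $D$ fixed.*

| task | layers | shift kernels | arbitrary kernels |
|---|---|---|---|
| Reverse | 1 | $\Omega(L)$ | at most $2^{O(\sqrt{\log L})}$ |
| Reverse | 2 | $\Omega(L^{1/2})$ | at most 4 |
| almost every permutation | $D$ | $\Omega(L^{1/D})$ | $L^{1/(3D)+o(1)}$, tight |
| worst permutation | $D+4$ | $\Omega(L^{1/(D+4)})$ | at most $L^{1/(3D)+o(1)}$ |

### 3.1 Results on Reverse

Let $\chi(L)$ be the least number of colors in a coloring of $[L]$ with no monochromatic solution of $x+y=2z$, $x\ne y$. We call such a coloring *progression-free*. It is known that

$$2^{\Omega((\log L)^{1/12})}\le\chi(L)\le2^{O(\sqrt{\log L})}. \tag{2}$$

The upper bound follows from [Beh46, CFL83] and the lower bound from [KM23].

Call a one-layer convnet *ungated* if $\phi^1_{j,h}(u_j)=w_hu_j+c_{j,h}$. This is how the input and the positional features enter the model of [GMB22].

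**Proposition 1.** *The following hold for Reverse.*

1. *Every ungated $(1,H)$-convnet has $R^2\le O(H\log L/L)$.*
2. *The least number of gated convolutions with nonnegative gates and kernels that sum to the reversal matrix is exactly $\chi(L)$. It is attained with binary weights.*
3. *The reversal matrix is a limit of single gated convolutions.*
4. *It is computed exactly by a linear $(2,4)$-convnet with weights in $[-1,1]$.*

The many-kernels hypothesis is thus correct for an ungated layer, even with an arbitrary readout. It fails as soon as the input is gated.

Reversal is useful because it gives distant blocks of the sequence disjoint ranges of displacements. One kernel can then carry separate instructions for every block. The mechanisms behind parts 2 and 3 keep the blocks from interfering with each other.

### 3.2 Results on General Permutations

Let $C$ be a sufficiently large absolute constant, and set

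$$\kappa=\left(\frac{H^{3D}}{L}\right)^{1/(2D+1)},\qquad \Gamma=2^{C\sqrt{D\log L}} .$$

**Theorem 1 (scaling law).** *For a uniformly random permutation $\pi$,*

$$2^{-CD}\min\{1,\kappa\}\ \le\ \mathbb E\,R^*(\pi)\ \le\ 31\min\{1,\kappa\}.$$

*Binary convnets achieve expected R² at least $\min\{1,\kappa\}/\Gamma$. Moreover, with probability at least $1-2^{-L^{2/3}}$, every $(D,H)$-convnet $f$ whose sensitivity is defined satisfies $R^2(f)\le30\,\kappa\,\mathrm{sens}(f)$.*

For one layer, the expected optimum is therefore $\Theta(\min\{1,H/L^{1/3}\})$.

**Theorem 2 (exact computation).**

1. *For all but a $2^{-L^{2/3}}$ fraction of permutations $\pi$, every $(D,H)$-convnet that agrees with $P_\pi$ on a nonempty open set has $H\ge L^{1/(3D)}/30$.*
2. *All but a $1/L$ fraction of permutations are computed by a binary $(D,H)$-convnet with $H\le\Gamma L^{1/(3D)}$.*
3. *Every permutation is computed by a binary $(D+4,H)$-convnet with $H\le\Gamma L^{1/(3D)}$.*

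For example, fix $\alpha>0$ and allow $L^\alpha$ kernels per layer. For large $L$, the least depth that suffices for all permutations lies between $1/(3\alpha)$ and $1/(3\alpha)+5$.

**Unidirectional models.** In [GMB22], Reverse is made causal by padding the input with zeros. The same device applies here. Pad with $L$ zeros per layer and read the last $L$ outputs. Delaying every kernel by $L$ makes our constructions causal. The impossibility proof in §A.2 applies to the padded model with $\delta$ divided by $D+1$, which replaces the constant 30 by $30(D+1)$.

## 4 Conclusion

We have made the distinction between few and many kernels quantitative. A typical permutation needs $L^{1/(3D)+o(1)}$ kernels per layer, and R² follows a power law below this threshold. Reverse is far from typical, since the number of distinct shifts in a task does not determine its cost.

These are asymptotic results about expressivity, and they do not describe what training finds. The impossibility results cover the original DLR block, whereas the constructions use position-dependent gates that this block does not have built in. Attaining the scaling law within a constant factor uses unbounded weights, and our binary construction loses the factor $\Gamma$. We do not know whether the four extra layers in Theorem 2 are necessary.

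## A Supplemental Material

A *cell* is a pair $(i,j)\in[L]^2$, with row $i$ (the output) and column $j$ (the input). A *matching* $S$ is a set of cells with distinct rows and distinct columns, and $P_S$ is its 0/1 matrix. The graph of $\pi$ is the matching $\{(i,\pi(i))\}$.

For uniform $\pi$, any $m$ given distinct cells lie in the graph with probability at most

$$(L-m)!/L!\le(e/L)^m. \tag{3}$$

The inequality holds because the geometric mean of $L,\dots,L-m+1$ is at least $(L!)^{1/L}\ge L/e$.

### A.1 Proof of Proposition 1

**Part 1.** Output $i$ is a function of $\sum_jk(i-j)u_j$, where $k(d)\in\mathbb R^{H+1}$ lists the values $w_hK^1_h(d)$ and the indicator of $d=0$. The target has displacement $d_i=2i-L+1$. Since $u$ is Gaussian, the best predictor is linear. The variance it explains is

$$\ell_i=\sup_{c\in\mathbb R^{H+1}}\frac{\langle c,k(d_i)\rangle^2}{\sum_{d=i-L+1}^{i}\langle c,k(d)\rangle^2},\qquad\text{with }0/0=0 .$$

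Group the outputs by the binary lengths of $i$ and $L-1-i$. Both lengths are monotone in $i$, so there are $O(\log L)$ groups. If $i,i'$ lie in one group $I$, then $i\le2i'$ and $L-1-i\le2(L-1-i')$. These inequalities say that $i-L+1\le d_{i'}\le i$.

Keeping only the terms $d_{i'}$, $i'\in I$, in the denominator bounds $\ell_i$ by the $i$-th diagonal entry of the orthogonal projection onto the column space of the matrix with rows $k(d_{i'})$. This projection has trace at most $H+1$. Summing over the groups proves the bound.

**Part 2.** Let $A\subseteq[L]$ be progression-free. Let $b$, $a$ and $K$ be the indicators of $A$, $\{L-1-x:x\in A\}$ and $\{L-1-2z:z\in A\}$. The entry $(L-1-x,y)$ of the gated convolution is 1 exactly when $x,y\in A$ and $x+y=2z$ for some $z\in A$, that is, when $x=y\in A$. Summing over the color classes gives the reversal matrix.

Conversely, suppose $H$ nonnegative terms sum to the reversal matrix. Color $x$ by a term that is positive at $(L-1-x,x)$. If $x+y=2z$ is monochromatic, that term is also positive at $(L-1-x,y)$. This forces $x=y$, so $H\ge\chi(L)$.

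**Part 3.** Put $c=(L-1)/2$ and let $\tau\to\infty$ in the identity

$$e^{-2\tau(i-c)^2}\,e^{\tau(i-j)^2}\,e^{-2\tau(j-c)^2}=e^{-\tau(i+j-L+1)^2}.$$

**Part 4.** Let $\zeta$ be a primitive $2L$-th root of unity. The Fourier matrix $F_{kj}=\zeta^{2kj}=\zeta^{k^2}\zeta^{-(k-j)^2}\zeta^{j^2}$ is a complex gated convolution [Blu70]. The reversal matrix is $L^{-1}F\,\mathrm{diag}(\zeta^{2k})\,F$. Each complex convolution consists of four real ones. All weights are, up to sign, real or imaginary parts of numbers of modulus at most 1. ∎

### A.2 Few kernels cannot express a random permutation

For a matrix $J$ with rows $J_i$, let $\rho_i(J,\pi)=J_{i,\pi(i)}^2/\|J_i\|^2$. Set $\rho_i=0$ for a zero row.

**Claim 1.** *With probability at least $1-2^{-L^{2/3}}$ over $\pi$, the Jacobian $J$ of every $(D,H)$-convnet at every input satisfies $\sum_i\rho_i(J,\pi)\le30\kappa L$.*

*Proof.* Regard the kernel entries $K^l_h(d)$ and the partial derivatives $\partial\phi^l_{i,h}/\partial z^k_{i,h'}$, for $0\le k<l\le D+1$, as formal variables. By the chain rule, $J_{ij}$ is a fixed polynomial in these variables.

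Each monomial of $J_{ij}$ follows a chain $0=l_0<l_1<\dots<l_t<l_{t+1}=D+1$ with $0\le t\le D$. It contains one kernel entry from each of the layers $l_1,\dots,l_t$, and one derivative for each step of the chain. In particular, it contains exactly one derivative of an output map, and that map is $\phi^{D+1}_i$.

*Counting monomials.* Fix $1\le m\le L$ and put $\delta=m/(4L)$. Write $H_0=H_{D+1}=1$, and $H_l=H$ otherwise. Give each kernel entry the weight $\delta/H$. Give each derivative of $\phi^l$ with respect to $z^k$ the weight $\delta^{l-k}/(H_kH_l)$. The weight of a monomial is the product of the weights of its variables.

A monomial of $J_{ij}$ then has weight

$$\delta^{D+1+t}H^{-3t}\ \ge\ \omega:=\delta^{2D+1}H^{-3D}.$$

Each variable has weight $w\le1/4$, and these weights sum to at most

$$2DL\delta+2(D+1)L\delta=(2D+1)m/2 .$$

So the total weight of all monomials is $\prod(1-w)^{-1}\le e^{2\sum w}\le e^{(2D+1)m}$. The number of monomials of weight at least $\omega^m$ is therefore at most

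$$N_m:=\big(e^{2D+1}/\omega\big)^m=\Big(L\,(4e\kappa L/m)^{2D+1}\Big)^m .$$

*Tensor products of rows.* For a set $I$ of $m$ rows, expand $\bigotimes_{i\in I}J_i$ as a polynomial with coefficients in $(\mathbb R^L)^{\otimes m}$. Let $V_I$ be the span of these coefficients. This fixed subspace contains $\bigotimes_{i\in I}J_i$ for every convnet and every input.

Every monomial in the expansion has weight at least $\omega^m$, and it determines $I$ through its output derivatives. Hence $\sum_I\dim V_I\le N_m$.

*Projecting.* Let $\Pi_I$ be the orthogonal projection onto $V_I$. Let $\xi_{I,\pi}$ be the standard basis tensor indexed by $(\pi(i))_{i\in I}$. By Equation 3,

$$\mathbb E\|\Pi_I\xi_{I,\pi}\|^2\le(e/L)^m\operatorname{tr}\Pi_I=(e/L)^m\dim V_I .$$

Suppose some Jacobian has $\rho_i\ge\theta>0$ for all $i\in I$. The unit vector $\bigotimes_{i\in I}J_i/\|J_i\|$ lies in $V_I$, so $\|\Pi_I\xi_{I,\pi}\|^2\ge\theta^m$.

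Take $m_0=20\kappa L$ and $\theta=(m_0/m)^{2D+1}$. By Markov's inequality and a union bound over $I$, the probability that some Jacobian has $m$ rows with $\rho_i\ge\theta$ is at most

$$\theta^{-m}(e/L)^mN_m=\big(e\,(e/5)^{2D+1}\big)^m\le2^{-m}.$$

Now sum over $m>m_0$. Since $\kappa\ge L^{-1/3}$, the total is at most $2^{1-m_0}\le2^{-L^{2/3}}$. Outside this event, the $m$-th largest $\rho_i$ of any Jacobian is at most $\min\{1,(m_0/m)^3\}$ for every $m$. Thus

$$\sum_i\rho_i\le\int_0^\infty\min\{1,(m_0/x)^3\}\,dx=\tfrac32m_0=30\kappa L.\qquad∎$$

**Upper bounds in Theorem 1.** Let $\pi$ satisfy Claim 1, and put $V=\mathbb E\|f\|^2$ and $J=\nabla f(u)$. Gaussian integration by parts and Cauchy–Schwarz give

$$\mathbb E\langle f,P_\pi u\rangle=\mathbb E\sum_iJ_{i,\pi(i)}\le\mathbb E\sum_i\sqrt{\rho_i}\,\|J_i\|\le\sqrt{30\kappa L\cdot\mathrm{sens}(f)\,V}.$$

Therefore $L\,R^2(f)=2\,\mathbb E\langle f,P_\pi u\rangle-V\le30\kappa L\,\mathrm{sens}(f)$. For linear convnets this gives $\mathbb E R^*\le30\kappa+2^{-L^{2/3}}\le31\kappa$, and $R^*\le1$ always holds. ∎

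**Part 1 of Theorem 2.** Apply Claim 1 to the largest positive integer $H<L^{1/(3D)}/30$, if there is one. Narrower convnets are covered by adding zero channels. Since $3D\ge2D+1$, we have $30\kappa<1$. A convnet that agrees with $P_\pi$ on an open set has Jacobian $P_\pi$ there. Then $\sum_i\rho_i=L$, which Claim 1 excludes. ∎

### A.3 Routing by reversal

We write positions with $2D+1$ digits. Each layer rewrites two digits and reverses the others.

**Digits.** Fix integers $n,q\ge1$ such that

$$W:=n^{2D+1}q^{3D}\quad\text{satisfies}\quad 2^{-3D}L\le W\le L. \tag{4}$$

Use the radices $r_0=n$, and $r_{2l-1}=q$ and $r_{2l}=r:=(nq)^2$ for $1\le l\le D$. Their product is $W$. We center digit $k$ so that it ranges from $-(r_k-1)/2$ to $(r_k-1)/2$ in unit steps. A digit vector $p$ represents

$$\mathrm{val}(p)=\tfrac{W-1}2+\sum_kp_k\prod_{k'<k}r_{k'}\ \in[W].$$

We use the following *no-carry rule*. If integers $g_k$ satisfy $|g_k|<r_k$ and $\sum_kg_k\prod_{k'<k}r_{k'}=0$, then they all vanish. Otherwise the first nonzero $g_k$ would be divisible by $r_k$.

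**Routes.** Write a cell $t=(i,j)$ uniquely as

$$j=\alpha W+\mathrm{val}(x),\qquad i=\beta W+\mathrm{val}((-1)^Dy),$$

with integers $\alpha,\beta\ge0$ and digit vectors $x,y$. Define

$$p^0(t)=x,\qquad p^l(t)=(-1)^l(y_0,\dots,y_{2l},x_{2l+1},\dots,x_{2D})\quad(1\le l\le D).$$

The route of $t$ starts at $\mathrm{pos}_0(t)=j$, visits $\mathrm{pos}_l(t)=\mathrm{val}(p^l(t))$ for $0<l<D$, and ends at $\mathrm{pos}_D(t)=i$. At every stage, $\mathrm{pos}_l(t)-\mathrm{val}(p^l(t))$ depends only on $l$, $\alpha$ and $\beta$.

**Types and channels.** The *type* of $t$ consists of $\alpha$, $\beta$, the difference $y_0-x_0$, and a record of which $x_k$ and $y_k$ are negative. The *channel* of $t$ in layer $l$ is $y_{2l-1}-x_{2l-1}$.

Once the signs are fixed, each of $x_k,y_k$ varies by at most $(r_k-1)/2$. The integer $y_k-x_k$ then takes at most $r_k$ values. So each type uses at most $q$ channels per layer, and the number of types is at most

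$$\lceil L/W\rceil^2\,4^{2D+1}\,n\le2^{12D}n. \tag{5}$$

**Interference.** Consider cells $t,s,v$ with the same type and the same channel in layer $l$. We say that $(t,s,v)$ *interferes* in layer $l$ if

$$\mathrm{pos}_l(t)-\mathrm{pos}_{l-1}(s)=\mathrm{pos}_l(v)-\mathrm{pos}_{l-1}(v).$$

In words, the kernel entry meant for $v$ carries token $s$ to the place meant for $t$.

The vector $(p^l(t)-p^l(v))-(p^{l-1}(s)-p^{l-1}(v))$ has integer entries of absolute value at most $r_k-1$. For an interfering triple, the no-carry rule therefore gives

$$p^l(t)-p^{l-1}(s)=p^l(v)-p^{l-1}(v). \tag{6}$$

Let $\bar p$ denote $p^{l-1}$ with digit $2l$ deleted. Outside digit $2l$, the vector $p^l+p^{l-1}$ is determined by the type and the channel. Indeed, it equals $(-1)^l(y_k-x_k)$ at $k=2l-1$, and also at $k=0$ when $l=1$, and it is zero at the other digits. Equation 6 thus implies

$$\bar p(t)+\bar p(s)=2\bar p(v). \tag{7}$$

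Call the interference *near* if $\bar p(t)=\bar p(s)$, and *far* otherwise.

A *conflict at $t$* is either of the following:

- a pair $(t,s)$ of distinct cells of one type with $\mathrm{pos}_l(t)=\mathrm{pos}_l(s)$ for some $0<l<D$;
- a triple $(t,s,v)$ of distinct cells with a near interference in some layer.

A set of cells is *conflict-free* if no conflict has all of its cells in the set.

**Claim 2.** *Let $S$ be a conflict-free matching whose cells have one type. Then $P_S$ is a limit of linear $(D,q)$-convnets. Moreover, $S$ splits into $2^{O(\sqrt{D\log L})}$ parts, each computed exactly by a binary $(D,q)$-convnet.*

*Proof.* Every map $\mathrm{pos}_l$ is injective on $S$. Fix a layer $l$, a channel and $\tau\ge0$. For each $t\in S$ in this channel, set

$$a_{\mathrm{pos}_l(t)}=b_{\mathrm{pos}_{l-1}(t)}=e^{-\tau\|\bar p(t)\|^2},\qquad K\big(\mathrm{pos}_l(t)-\mathrm{pos}_{l-1}(t)\big)=e^{2\tau\|\bar p(t)\|^2}.$$

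Set all other entries to zero. The kernel is well defined: if $t$ and $v$ have the same displacement, then $(t,t,v)$ interferes, and Equation 7 gives $\bar p(t)=\bar p(v)$.

A nonzero entry of $\mathrm{diag}(a)T_K\mathrm{diag}(b)$ lies at $(\mathrm{pos}_l(t),\mathrm{pos}_{l-1}(s))$ for some interfering triple $(t,s,v)$ in $S$. By Equation 7, its value is

$$\exp\big(-\tfrac\tau2\|\bar p(t)-\bar p(s)\|^2\big).$$

For $t=s$ the entry is 1. For $t\ne s$, injectivity excludes $v=t$ and $v=s$. The three cells are then distinct, so the interference is far and the entry tends to 0 as $\tau\to\infty$.

The sum over the at most $q$ channels therefore tends to the matrix that moves $\mathrm{pos}_{l-1}(t)$ to $\mathrm{pos}_l(t)$ for each $t\in S$ and discards all other positions. The product over the layers tends to $P_S$.

For the second statement, fix a progression-free coloring of the range of each digit. Split $S$ according to the colors of all $x_k$ and $y_k$. By Equation 2 and Cauchy–Schwarz, the number of parts is at most

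$$\prod_k\chi(r_k)^2\le2^{O(\sum_k\sqrt{\log r_k})}\le2^{O(\sqrt{D\log L})}.$$

Within a part, Equation 7 forces $\bar p(t)=\bar p(s)$ digit by digit. No far interference remains, so the construction with $\tau=0$ is exact and binary. ∎

**Claim 3.** *At any cell $t$ there are at most $DL$ conflicting pairs and at most $DL^2$ conflicting triples.*

*Proof.* Fix $l$. In a pair conflict, the equality $p^l(s)=p^l(t)$ fixes one of $x_k(s),y_k(s)$ for each $k$. This leaves at most $W\le L$ choices for $s$.

In a triple conflict, $s$ and $v$ share their type, their channel and $\bar p$ with $t$. This fixes both $x_k$ and $y_k$ for $k\in\{0,2l-1\}$. It fixes one of them for every other $k\ne2l$. Outside digit $2l$, each of $s$ and $v$ thus has at most $(qr)^{D-1}$ choices.

At digit $2l$, Equation 6 reads $y_{2l}(t)+x_{2l}(s)=y_{2l}(v)+x_{2l}(v)$. This leaves at most $r^3$ choices for the four remaining digits of $s$ and $v$. The total is at most

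$$(qr)^{2D-2}r^3=n^2(qr)^{2D}=W^2\le L^2 .$$

Summing over $l$ completes the proof. ∎

### A.4 Routing a random permutation

**Claim 4.** *Let $I\subseteq[L]$ and $A\ge1$. Let $\sigma:I\to[L]$ be a random injection whose graph contains any $k\in\{2,3\}$ given distinct cells with probability at most $A/L^k$. Then the largest conflict-free subset of the graph has expected size at least $|I|/(8AD)$.*

*Proof.* There are $|I|L$ cells with row in $I$. By Claim 3, the graph contains at most $2AD|I|$ conflicts in expectation. Keep each cell independently with probability $\gamma=1/(4AD)$, and then delete one cell from each surviving conflict. The expected number of remaining cells is at least $\gamma|I|-2AD\gamma^2|I|=|I|/(8AD)$. ∎

**Lower bounds in Theorem 1.** If $\kappa\le1$, take $q=H$ and $n=\lfloor1/\kappa\rfloor$. Otherwise take $n=1$ and $q=\lfloor L^{1/(3D)}\rfloor\le H$. In both cases Equation 4 holds and $1/n\ge\min\{1,\kappa\}$.

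By Equation 3, Claim 4 applies to $\pi$ with $A=e^3$. Let $S$ consist of the cells of the most frequent type in a largest conflict-free subset of the graph. By Equation 5,

$$\mathbb E|S|\ge\frac{L}{8e^3D\,2^{12D}\,n}.$$

Since $R^2(P_S)=|S|/L$, the first statement of Claim 2 gives the bound on $\mathbb E R^*$. Keeping the largest part in the second statement gives the bound for binary convnets. ∎

**Part 2 of Theorem 2.** Take $n=1$, $q=\lfloor L^{1/(3D)}\rfloor$ and $k=\lceil60\log L\rceil\ge60D$. We use the disjointness argument of [ET90].

Call $\{s\}$ or $\{s,v\}$ the *companion set* of a conflict at $t$. By Equation 3 and Claim 3, the probability that the graph of $\pi$ contains a given $t$ and $k$ pairwise disjoint companion sets of $t$ is at most

$$\frac eL\cdot\frac{(eD+e^2D)^k}{k!}\le\frac eL\Big(\frac{30D}k\Big)^k\le\frac eL\,2^{-k}.$$

By a union bound over the $L^2$ cells, with probability at least $1-1/L$ this happens for no $t$.

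In that case, choose for each $t$ in the graph a maximal disjoint family of its companion sets inside the graph. The union of this family has at most $2k$ cells and meets every companion set of $t$ inside the graph. Join $t$ by an edge to each cell of the union.

Every subgraph of this auxiliary graph has average degree at most $4k$, so it has a proper coloring with $4k+1$ colors. Each color class is conflict-free. Split the classes by type, split them again as in Claim 2, and sum the resulting binary convnets. The sum is $P_\pi$, and its width is at most

$$(4k+1)\,2^{12D}\,2^{O(\sqrt{D\log L})}\,q\le\Gamma L^{1/(3D)}.$$

The last step uses $D\le\sqrt{D\log L}$. ∎

### A.5 Routing every permutation

We first randomize the sources, following Valiant's routing idea [Val82]. For this we use a four-round Feistel network [LR88], modified so that each round contains a reversal.

Let $m=\lfloor\sqrt L\rfloor$, so that $m^2\ge L/4$. Identify $x+my\in[m^2]$ with $(x,y)\in\mathbb Z_m^2$. Choose independent uniform functions $g_1,\dots,g_4:\mathbb Z_m\to\mathbb Z_m$. Let $\Phi$ be the composition of the rounds $k=1,\dots,4$ given by

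$$(x,y)\mapsto(-1-x,\ y+g_k(x))\quad(k\text{ odd}),\qquad(x,y)\mapsto(x+g_k(y),\ -1-y)\quad(k\text{ even}).$$

Each round is a bijection. We call the argument of $g_k$ its *control digit*.

**Claim 5.** *Each round is a sum of at most $16\chi(m)$ binary gated convolutions.*

*Proof.* Represent digits in $[m]$. Classify the points by the color of the control digit in a progression-free coloring, and by which digits are below $m/2$ before and after the round. For each class, let $b$, $a$ and $K$ be the indicators of its old positions, its new positions and its displacements.

A nonzero entry comes from points $t,s,v$ of the class with $\mathrm{new}(t)-\mathrm{old}(s)=\mathrm{new}(v)-\mathrm{old}(v)$. By the no-carry rule, this equation holds in each digit. The control digit maps $c$ to $m-1-c$, so $c_t+c_s=2c_v$ and the three control digits agree. Modulo $m$, the equation in the other digit then says that $t$ and $s$ agree there too. Hence $t=s$. ∎

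**Claim 6.** *For $k\in\{2,3\}$, the map $\Phi$ sends any $k$ given distinct points to any $k$ given points with probability at most $25/m^{2k}$.*

*Proof.* The case $k=2$ follows from $k=3$ by summing over the image of a third point. Fix three distinct inputs and three distinct outputs, and collect their digits in vectors $x,y$ and $x',y'$ in $\mathbb Z_m^3$.

Let $c_k\in\mathbb Z_m^3$ be the control digits in round $k$ along a trajectory from these inputs to these outputs. Then $c_1=x$ and $c_4=-\mathbf 1-y'$ are fixed. The pair $(c_2,c_3)$ determines the trajectory, and hence all four vectors $g_k(c_k)$.

Let $U_k\le\mathbb Z_m^3$ consist of the vectors whose coordinates agree wherever those of $c_k$ agree. For fixed $c_k$, the vector $g_k(c_k)$ is uniform on $U_k$. Each trajectory therefore has probability at most $\prod_k|U_k|^{-1}$.

The three points stay distinct, so no two coordinates agree in both $c_k$ and $c_{k+1}$. This implies $U_k+U_{k+1}=\mathbb Z_m^3$. Indeed, either one of the subgroups is the whole group, or they impose one equality each on different pairs of coordinates. Thus $|U_k\cap U_{k+1}|=|U_k||U_{k+1}|/m^3$.

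There are at most 25 choices for $(U_2,U_3)$. Given one of them, we have

$$c_2\in U_2\cap(y+U_1),\qquad c_3\in U_3\cap(-\mathbf 1-x'+U_4).$$

This allows at most $|U_1\cap U_2|\,|U_3\cap U_4|=m^{-6}\prod_k|U_k|$ trajectories. Multiplying by the probability of each proves the claim. ∎

**Part 3 of Theorem 2.** Fix any $\pi$, and take $n=1$ and $q=\lfloor L^{1/(3D)}\rfloor$. Cover the inputs by at most four disjoint windows $o+[m^2]$.

Let $I$ be a nonempty set of outputs whose sources lie in one window, and put $\sigma(i)=\Phi(\pi(i)-o)$. By Claim 6, Claim 4 applies with $A=25\cdot4^3$. So for some $\Phi$, the graph of $\sigma$ has a conflict-free subset $S$ of size at least $|I|/(8AD)$.

By Claim 5, four binary layers of width $16\chi(m)$ move each input $j$ of the window to $\Phi(j-o)$. The offset $o$ is absorbed into the first layer. By Equation 5 and Claim 2, $D$ further binary layers of width $2^{O(\sqrt{D\log L})}q$ compute $P_S$. The composition outputs $u_{\pi(i)}$ in each row $i$ of $S$, and zero elsewhere.

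Remove these rows from $I$ and repeat with a new $\Phi$. After $O(D\log L)$ repetitions per window, every output has been served exactly once. The sum of all these convnets is $P_\pi$. It is binary, has depth $D+4$, and has width at most $\Gamma L^{1/(3D)}$. ∎
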